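\documentclass[aps,prl,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\br}{b_{\rm rand}}
\newcommand{\bh}{b_{\rm hub}}
\newcommand{\wsum}{{\sum}^{*}}
\newcommand{\stmt}[1]{\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Hubs as Prior Information for Detecting Many Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much prior information is needed to detect clusters in a sparse network, and where it should be placed. We consider the degree--corrected planted partition model with $q$ clusters, branching number $d$ and degree exponent $\tau>3$. The signal $\lambda$ lies below the Kesten--Stigum threshold: $d\lambda^{1+\theta}=1$ with $0<\theta<1$. Let first the number of nodes $n$ and then $q$ tend to infinity. We prove that the fraction of known labels at which local algorithms start to classify a non--vanishing fraction of the nodes is $q^{-\theta(\tau-2)/(\tau-3)+o(1)}$ for random labels, and $q^{-\theta(\tau-1)/(\tau-3)+o(1)}$ for labels on the hubs. No information written on the nodes improves the second exponent, even if its author knows all links and all labels, provided a small random fraction of the nodes is lost afterwards. On Erd\H{o}s--R\'enyi graphs, under the same proviso, no choice improves the exponent of random labels. Hubs can also replace prior information. With $q=n^\chi$ clusters and a structural cutoff on the degrees, a polynomial--time algorithm that uses no labels works in a range below the Kesten--Stigum threshold whenever $\chi>(\tau-3)/(2\tau-4)$.
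\end{abstract}

\maketitle

Clusters planted in a sparse random graph become undetectable when they are too strongly linked to each other \cite{leone,decelle}. For two equal clusters this happens at the Kesten--Stigum (KS) threshold \cite{mns}. For many clusters the KS threshold is still reached by efficient algorithms \cite{abbe}, but exhaustive search succeeds well below it \cite{abbe,banks}. The region in between is believed to be computationally hard.

Allahverdyan, Ver Steeg and Galstyan \cite{avg} asked what changes when the labels of a random fraction $\rho$ of the nodes are known. Their cavity analysis of two clusters indicates that any $\rho>0$ removes the threshold. They closed by proposing to choose the labeled nodes deliberately, for example by degree. They suggested that this might matter little on Erd\H{o}s--R\'enyi graphs and much more on power--law graphs.

The question is sharpest in the hard region, where labels can change what is computable. Cavity calculations predict that the accuracy jumps there at a critical $\rho$ \cite{toy,zmz}. For a fixed number $q$ of clusters, sufficiently weak information on distant nodes of a tree is useless below the KS threshold \cite{jm}. In the opposite order of limits, Kanade, Mossel and Schramm \cite{kms} proved that any fixed $\rho>0$ lets a local algorithm work below this threshold once $q$ is large. Lee \cite{lee} showed on trees that the fraction of correct boundary labels may vanish as $q$ grows. Actively chosen labels were analyzed in \cite{gadde} for exact recovery at logarithmic degree.

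This Letter answers the question of \cite{avg} for local algorithms and many clusters. We find the exact power of $q$ at which the transition occurs, for random labels (Theorem 1) and for labels on hubs (Theorem 2). On power--law graphs the two powers differ, and both diverge as the degree exponent approaches $3$. We then show that hubs give the best power among all kinds of information that can be written on the nodes and that survive the loss of a few nodes. Finally, the labels of hubs can become so valuable that less than one per cluster is needed. Detection then requires no prior information at all (Theorem 3). Without hubs, efficient unsupervised detection below the KS threshold is known for $q\gg\sqrt n$ and is low--degree hard for $q\ll\sqrt n$ \cite{cmsw}. With hubs, $\sqrt n$ is replaced by a power of $n$ that can be arbitrarily small.

\medskip
{\em Model}: Each of $n$ nodes has a uniform label $x_i\in\{1,\ldots,q\}$ and a weight $w_i\ge1$, all independent. The weights follow a fixed law with countable support and mean $\bar w$. Given the labels and weights, the numbers of links between pairs $i\ne j$ are independent Poisson variables with means \cite{karrer}
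\begin{equation}
\frac{w_iw_j}{\bar w n}\,\bigl(1-\lambda+\lambda q\,\one\{x_i=x_j\}\bigr),\qquad 0<\lambda<1 .
\label{rate}
\end{equation}
We assume either a power law, $\PP(w\ge t)\asymp t^{1-\tau}$ for $t\ge1$ with $\tau>3$, or bounded weights, which we denote by $\tau=\infty$. Constant weights give the Erd\H{o}s--R\'enyi case. Let $w^*$ be the size--biased weight, $\PP(w^*=t)=t\,\PP(w=t)/\bar w$, and let $d=\E w^*=\E w^2/\bar w$.

For fixed $q$ and $n\to\infty$, the neighborhood of a node converges in law to a branching tree \cite{bjr}. The root has weight $w$ and a uniform label, and every other node has an independent weight distributed as $w^*$. A node of weight $t$ has $\Po(t)$ children. Each child copies its parent's label with probability $\lambda$, and otherwise draws a uniform one.

The KS threshold is $d\lambda^2=1$, and the copied labels percolate when $d\lambda>1$. Throughout we fix
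\begin{equation}
d\lambda^2<1<d\lambda,\qquad \theta=\frac{\ln(d\lambda)}{\ln(1/\lambda)}\in(0,1),
\label{regime}
\end{equation}
so that $d\lambda^{1+\theta}=1$. The two critical exponents are
\begin{equation}
\br=\theta\,\frac{\tau-2}{\tau-3},\qquad \bh=\theta\,\frac{\tau-1}{\tau-3}.
\end{equation}
Both equal $\theta$ for $\tau=\infty$. The function $g(\beta)=1-\E e^{-\lambda\beta w^*}$ is increasing and concave with $g'(0)=d\lambda>1$. It has one positive fixed point $\sigma$, which attracts every $\beta>0$. Put
\[
m_*=\PP\bigl(\Po(\lambda\sigma w)\ge2\bigr)>0 .
\]

Prior information consists of marks on the nodes, such as revealed labels. A {\em local algorithm} guesses $x_i$ from the marked ball of radius $R$ around $i$, possibly using randomness. The radius and the rule may depend arbitrarily on $q$, but not on $n$. Belief propagation with any fixed number of iterations is an example. The {\em accuracy} is the $\limsup$, as $n\to\infty$, of the expected fraction of correct guesses. In Theorems 1 and 2 we then let $q\to\infty$. Our negative results allow the algorithm to see the weights, and our positive results do not use them. Constants $C$ may change from line to line and never depend on $n$, $q$ or $R$.

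\medskip
{\em Random labels} have the following threshold.

\stmt{Theorem 1.} {\it Assume (\ref{regime}), and reveal each label independently with probability $\rho=q^{-b}$.

(a) If $0<b<\br$, there are local algorithms with accuracy at least $m_*-o(1)$.

(b) If $b>\br$, the accuracy tends to zero, uniformly over all local algorithms.}

\medskip
{\em Deliberately chosen information} is described by a teacher. The teacher is shown a slightly larger network $G^+$, with $\lceil(1+\epsilon)n\rceil$ nodes and the same rates (\ref{rate}), together with all its weights and labels. By any procedure, the teacher writes a mark $a_i$ on each node. The marks come from a finite alphabet that may depend on $q$. The algorithm then receives the marked subnetwork on $n$ uniformly chosen nodes.

The teacher's {\em budget} is the mutual information $I(a\,;x,G^+\,|\,w)/n$. It is at most the entropy of the marks divided by $n$. Thus revealing a fraction $q^{-b}$ of the labels costs $O(q^{-b}\ln q)$, whether the nodes are chosen by degree, by another centrality, by adaptive queries, or with knowledge of the answer.

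\stmt{Theorem 2.} {\it Assume (\ref{regime}).

(a) Let $\tau<\infty$ and $0<b<\bh$. There is a cutoff $D$ such that the nodes of degree at least $D$ form a limiting fraction at most $q^{-b}$, and their labels allow local algorithms to reach accuracy at least $m_*-o(1)$.

(b) Let $\tau\le\infty$ and $b>\bh$. Let $0<\epsilon\le1$ satisfy $\ln(1/\epsilon)=o(\ln q)$. The accuracy tends to zero, uniformly over all teachers with budget at most $q^{-b}$ and all local algorithms.}

\medskip
The two parts match. A teacher who reveals the nodes of degree at least $D$ in $G^+$ reveals all those required in (a), and the fraction of such nodes is of order $D^{1-\tau}$ in both networks. For $\tau=\infty$, part (b) is matched by the random labels of Theorem 1(a).

\medskip
{\em A cascade through the hubs} proves Theorems 1(a) and 2(a). It extends the rule of \cite{kms}, which looks for equal revealed labels in two different branches. Its passage from large hubs to smaller ones resembles bootstrap percolation on power--law graphs \cite{amini}.

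We work on the limiting tree and fix a label $c$. A {\em test} for a non--root node looks at this node and finitely many generations of its descendants, and treats all labels other than $c$ alike. Its {\em power} is the probability that a node with label $c$ passes. Its {\em rate} is the unconditional probability of passing. Given the label of a parent, its children pass independently. Each passes with probability at least $\lambda\cdot$power if that label is $c$, and at most $2\cdot$rate otherwise.

Call a test {\em sharp} if rate $\le2\cdot$power$/q$. Random thinning lowers the power and preserves sharpness. Let $K\sim\Po(w^*)$ be the number of children of a non--root node. For $\tau<\infty$ and integer $D\ge1$,
\begin{equation}
\PP(K\ge D)\ge\tfrac12\PP(w^*\ge D)\ge D^{2-\tau}/C .
\label{tail}
\end{equation}

In both theorems we start with a sharp test of power at least $q^{-b'}$ for some $b'<\br$. For random labels the test is ``the label is revealed and equals $c$'', and its power is $\rho$. For hubs take $D=\lceil Cq^{b/(\tau-1)}\rceil$ and use ``$K\ge D$ and the label equals $c$''. By (\ref{tail}) its power is at least $q^{-b(\tau-2)/(\tau-1)}/C$, and $b(\tau-2)/(\tau-1)<\br$. We improve the test by two operations.

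In a {\em relay}, a node passes if some child passes. This turns power $\beta$ into power at least $g(\beta)$, and multiplies the rate by at most $d$. Fix a small $\delta>0$ and set
\[
\ell=\Bigl\lfloor\frac{(1-\delta)\ln q}{\ln(1/\lambda)}\Bigr\rfloor,\qquad \Gamma=q^{\theta(1-\delta)-\delta/2}.
\]
Then $d^\ell\le q^{1-\delta/2}\Gamma$. Choose $d'\in(1/\lambda,d)$ with $(d'\lambda)^\ell\ge\Gamma$ for large $q$, and choose $\beta_0>0$ with $g(\beta)\ge d'\lambda\beta$ on $[0,\beta_0]$. After $\ell$ relays, a sharp test of power $\beta\le\beta_0/\Gamma$ has power at least $\Gamma\beta$ and rate at most $2q^{-\delta/2}\Gamma\beta$.

A {\em vote} restores sharpness. Let $k=\lceil4/\delta\rceil$ and $D'=\lceil k/(\lambda\Gamma\beta)\rceil$. A node passes if $K\ge D'$ and at least $k$ of $D'$ randomly chosen children pass the relayed test. A binomial variable with mean at least $k$ is at least $k$ with probability at least $1/2$. So the power is at least $\frac12\PP(K\ge D')$. A node with another label passes with probability at most
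\[
\PP(K\ge D')\,\bigl(4D'q^{-\delta/2}\Gamma\beta\bigr)^k\le Cq^{-2}\,\PP(K\ge D').
\]
The new test is therefore sharp for large $q$.

For $\tau<\infty$, (\ref{tail}) shows that one round of relays and a vote takes the power from $\beta$ to at least $(\Gamma\beta)^{\tau-2}/C$. This exceeds $2\beta$ for $\beta\ge q^{-b'}$ and small $\delta$, because $(\tau-3)b'<(\tau-2)\theta$. We repeat until the power is at least $\beta_0/\Gamma$. For $\tau=\infty$ this holds from the start, since $b'<\theta$. Thin the test to power $\beta_0/\Gamma$ and perform one more round. Now $D'$ does not depend on $q$, so we obtain a sharp test whose power is at least a constant $\beta_1>0$.

Relay this test $j$ more times, and construct such a test for every label. The root announces a label for which at least two of its children pass. Its true label qualifies with probability at least $\PP(\Po(\lambda g^{\circ j}(\beta_1)w)\ge2)$, which tends to $m_*$ as $j\to\infty$. Some wrong label qualifies with probability at most $q\,\E w^2\,(4d^j/q)^2$. Letting $j$ grow slowly with $q$ completes the proof. \done

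{\em Stability of the uninformed state} gives the negative results. As in \cite{jm}, we show that a divergence contracts along the tree. We use a divergence of order $p<2$, and we allow errors in the tree recursion.

Fix $p\in(1+\theta,2)$, so that $d\lambda^p<1$. For $s\ge-1$ let $\psi(s)=(1+s)^p-1-ps$. Then
\begin{equation}
\psi(s)\asymp\min(s^2,|s|^p),\qquad |s\psi'(s)|\le C\psi(s),\qquad \psi(us)\le u^p\psi(s)\quad(0\le u\le1).
\label{psi}
\end{equation}
The last inequality holds because the second derivative of $u^{-p}\psi(us)$ is $p(p-1)(1/u+s)^{p-2}\le\psi''(s)$.

A {\em channel} is a family $\nu=(\nu_c)_{c\in\cC}$ of laws on a countable set, indexed by a finite set $\cC$. Write $\nu_\cC$ for their mean, and define
\[
A(\nu)=\max_{c\in\cC}\sum_T\nu_\cC(T)\,\psi\Bigl(\frac{\nu_c(T)}{\nu_\cC(T)}-1\Bigr).
\]

\stmt{Lemma.} {\it Suppose that $\nu'_c\ge\frac{1-\lambda}2\nu'_\cC$ for all $c$. The product channel $(\nu_c\otimes\nu'_c)_{c\in\cC}$ satisfies
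\[
A(\nu\otimes\nu')\le A(\nu)+A(\nu')+C_0A(\nu)A(\nu'),
\]
where $C_0$ depends only on $p$ and $\lambda$.}

\medskip
{\it Proof.} Write $A=A(\nu)$ and $A'=A(\nu')$, and let $\langle\cdot\rangle$ be the mean over $\cC$. Under $\nu_\cC\otimes\nu'_\cC$, the vectors $X_c=\nu_c/\nu_\cC-1$ and $Y_c=\nu'_c/\nu'_\cC-1$ are independent and centered. They satisfy $X,Y\ge-1$ and $\langle X\rangle=\langle Y\rangle=0$. Let $Z=\langle XY\rangle$. The mean law of the product channel has density $1+Z=\langle(1+X)(1+Y)\rangle\ge(1-\lambda)/2$.

The function $\phi(s)=\sqrt{1+s^2}-1\asymp\min(s^2,|s|)$ is even and convex, and $\phi\le C\psi$. We claim that
\begin{equation}
\E[\phi(Z)|X]\le CA',\qquad \E[\phi(Z)|Y]\le CA,\qquad \E\phi(Z)\le CAA'.
\label{Z}
\end{equation}
Since $Z=\langle(1+X)Y\rangle$, Jensen's inequality gives $\phi(Z)\le\langle(1+X)\phi(Y)\rangle$. This proves the first bound, and the second is symmetric. For the third, split the labels into those with $X_c>1$, the remaining ones with $Y_c>1$, and the rest. The positive parts obey $\langle X_+\rangle,\langle Y_+\rangle\le1$. Jensen's inequality on each piece gives
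\[
\phi(Z)\le C\bigl\langle X\one_{X>1}\,\phi(Y)+Y\one_{Y>1}\,\phi(X)+X^2Y^2\one_{|X|,|Y|\le1}\bigr\rangle\le C\langle\psi(X)\psi(Y)\rangle,
\]
and (\ref{Z}) follows.

Fix $c$, and put $U=(1+X_c)^p-1$, $V=(1+Y_c)^p-1$ and $S=(1+Z)^{1-p}-1$. The quantity to be bounded is
\[
\E(1+U)(1+V)(1+S)-1\le A+A'+AA'+\E\,S(1+U+V+UV).
\]
The lower bound on $1+Z$ gives $|S|\le C$, $S^2\le C\phi(Z)$ and $0\le S+(p-1)Z\le C\phi(Z)$. Also $|U|\le C(\hat X+\psi(X_c))$, where $\hat X=\min(|X_c|,1)$ and $\E\hat X^2\le CA$. The same holds for $V$, with $\hat Y$ and $A'$.

Since $\E[Z|X]=0$, we have $0\le\E[S|X]\le C\,\E[\phi(Z)|X]$. Hence $|\E S|+|\E SU|\le C\,\E(1+\psi(X_c))\phi(Z)\le CAA'$, and likewise $|\E SV|\le CAA'$. Finally,
\[
|SUV|\le C\bigl[\hat X^2\hat Y^2+S^2+\psi(X_c)(\hat Y^2+S^2)+\psi(Y_c)(\hat X^2+S^2)+\psi(X_c)\psi(Y_c)\bigr].
\]
By (\ref{Z}), each term has expectation at most $CAA'$. \done

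By induction, $k$ conditionally independent outputs of $\nu'$ form a channel with $1+C_0A\le(1+C_0A')^k$. A $\Po(u)$ number of outputs therefore has
\begin{equation}
A\le\bigl(e^{C_0uA'}-1\bigr)/C_0\le uA'e^{C_0uA'}.
\label{poisson}
\end{equation}

Now let $\mu$ be the joint law of a label and a rooted tree $T$ of depth $R$ that carries weights and marks. Write $w(T)$ for the weight of the root. Call $\mu$ {\em admissible} if the label is uniform and independent of $w(T)$, and $w(T)$ has the law of $w$. Let $P_c$ be the law of $T$ given the label $c$. A bar denotes the mean over all $q$ labels. A star on a law or a sum inserts the factor $w(T)/\bar w$.

One step of the tree recursion produces a new law $\mathsf B_t\mu$, as follows. The label $c$ is uniform. The weight $w$ and the mark of the root are drawn from their marginal under $\mu$, independently of $c$. The root has $\Po(tw)$ children. Their subtrees are independent samples from $\nu_c^*$, cut to depth $R-1$, where
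\[
\nu_c=\lambda P_c+(1-\lambda)\bar P .
\]
Let $Q_c$ be the law of the resulting tree given $c$, and put $h_c(T)=\bigl(\sqrt{P_c(T)}-\sqrt{Q_c(T)}\bigr)^2$. For a cutoff $W\ge1$, the {\em defect} of $\mu$ is $\wsum_{T:\,w(T)\le W}\bar h(T)$.

\stmt{Proposition.} {\it There is $\zeta>0$, depending only on $p$, $d$ and $\lambda$, with the following property. Let $W\ge1$ and $\kappa>0$ depend on $q$ so that
\begin{equation}
Wq^{p-1}\bigl[\kappa\ln q+\PP(w^*>W)\bigr]\to0 .
\label{cond}
\end{equation}
Then the best probability of guessing the label from $T$ tends to zero. The convergence is uniform over $R$, over $t\in[1,1+\zeta]$, and over admissible laws with defect at most $\kappa$.}

\medskip
{\it Proof.} The defect may be concentrated on a few labels, so we first discard those. Regard a tree of depth $r\le R$ as the event that the first $r$ generations agree with it. Merging events can only decrease the sum of $h_c$. Hence, over any disjoint family of such events with $w(T)\le W$, we have $\wsum h_c\le\kappa_c$, where $\kappa_c$ is the corresponding sum at depth $R$. The mean of $\kappa_c$ is at most $\kappa$.

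Let $e(T)=q^{-1}\sum_c|P_c(T)-Q_c(T)|$, and let $\zeta\in(0,1)$ be a small constant chosen below. Call $T$ {\em exceptional} if $w(T)\le W$ and $e(T)>\zeta\bar P(T)$. By Cauchy--Schwarz, $e^2\le2\bar h\,(2\bar P+e)$, so an exceptional tree has $\bar P\le6\bar h/\zeta^2$. The union $\mathcal E$ of the exceptional events of all depths is the disjoint union of the maximal ones. Therefore $\bar P^*(\mathcal E)\le6\kappa/\zeta^2$. Define
\[
\cC=\{c:\ \kappa_c+P_c^*(\mathcal E)\le\kappa\ln q\},\qquad f=|\cC|/q .
\]
Markov's inequality gives $f\ge1-7/(\zeta^2\ln q)$, so we may assume $f\ge1/2$. The same set $\cC$ will serve at every depth.

For $c\in\cC$ and a tree $T$, put $z=\nu_\cC(T)$, $y=\nu_c(T)-z$ and $F=z\psi(y/z)$, with $F=0$ if $z=0$. Primes denote the same quantities with $Q$ in place of $P$. We have
\begin{equation}
(1-\lambda)\bar P\le z\le\bar P/f,\qquad f(1-\lambda)\,z\le\nu_c\le qz .
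\label{bounds}
\end{equation}
Let $A_r=\max_{c\in\cC}\wsum_TF$, summed over trees of depth $r$. This is $A(\nu^*)$ at depth $r$, and by (\ref{bounds}) the Lemma applies to $\nu^*$.

We compare $F$ with $F'$. By (\ref{bounds}), $F\le Cq^{p-1}(P_c+\bar P)$ for every tree. So the exceptional trees and those with $w(T)>W$ contribute at most $Cq^{p-1}[\kappa\ln q+\PP(w^*>W)]$ to $A_r$. Every other tree satisfies $|z-z'|\le e/f\le C\zeta z$. For these trees we claim that
\begin{equation}
F\le(1+C_1\zeta)F'+C_\zeta\,q^{p-1}(h_c+\bar h),
\label{compare}
\end{equation}
where $C_1$ does not depend on $\zeta$.

Let $\Delta=|y-y'|$. If $\Delta\le\zeta|y'|$, then $y/z=(1+O(\zeta))\,y'/z'$, and the second bound in (\ref{psi}) gives $F\le(1+C_1\zeta)F'$. Otherwise $|y|,|y'|\le2\Delta/\zeta$. The function $(\sqrt u-\sqrt v)^2$ is jointly convex, so $(\sqrt{\nu_c}-\sqrt{\nu'_c})^2\le h_c+\bar h$ and $(\sqrt z-\sqrt{z'})^2\le2\bar h$. It follows that
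\[
\Delta^2\le C(h_c+\bar h)(\nu_c+\nu'_c+z+z')\le C_\zeta(h_c+\bar h)(z+\Delta).
\]
With $s=\Delta/z\le Cq$, we get $F\le C_\zeta z\min(s^2,s^p)\le C_\zeta q^{p-1}\Delta^2/(z+\Delta)$. This proves (\ref{compare}).

Next we bound $F'$. Here $y'=\lambda(Q_c-Q_\cC)$, and $u=Q_\cC/z'$ is at most $\min(1/f,1/\lambda)$. The last bound in (\ref{psi}) gives
\[
F'=z'\psi\bigl(\lambda u\,(Q_c/Q_\cC-1)\bigr)\le\lambda^pf^{-1}\,Q_\cC\,\psi(Q_c/Q_\cC-1).
\]
Under $Q$, the weight and mark of the root are independent of the label. Given them, the tree of depth $r+1$ consists of $\Po(tw)$ outputs of the channel $\nu^*$ of depth $r$. We apply (\ref{poisson}), average over $w\le W$ with the factor $w/\bar w$, and add the error terms:
\begin{equation}
A_{r+1}\le(1+C_1\zeta)\,t f^{-1}e^{C_0tWA_r}\,d\lambda^p\,A_r+\Xi,\qquad
\Xi=C_\zeta q^{p-1}\bigl[\kappa\ln q+\PP(w^*>W)\bigr].
\end{equation}
At depth zero $F'=0$, so $A_0\le\Xi$. Choose $\zeta$ small enough that $(1+C_1\zeta)(1+\zeta)d\lambda^p<1$. Since $f\to1$ and $W\Xi\to0$, induction gives $A_r\le C\Xi$ for all $r\le R$ once $q$ is large.

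If $c\in\cC$ and $P_c(T)>\sqrt q\,\bar P(T)$, then $\nu_c\ge2z$ for large $q$, and so $F\ge P_c/C$. As $w\ge1$, these trees have $P_c$--probability at most $CA_R$. The pairs $(c,T)$ with $P_c\le\sqrt q\,\bar P$ contribute at most $q^{-1/2}$ to the success probability of any guess. That probability is therefore at most $(1-f)+CA_R+q^{-1/2}$, which tends to zero. \done

We now choose $W$. For bounded weights, let $W$ be their upper bound. For $\tau<\infty$, let $W=q^{\omega}$ with $\omega>(p-1)/(\tau-3)$. Then $\PP(w^*>W)\le CW^{2-\tau}$, so the second term in (\ref{cond}) tends to zero. Given $\delta>0$, take $p$ close to $1+\theta$ and $\omega$ close to its lower limit. In both cases, for large $q$,
\begin{equation}
Wq^{p-1}\le q^{\br+\delta},\qquad W^2q^{p-1}\le q^{\bh+\delta}.
\label{W}
\end{equation}

To prove Theorem 1(b), let $\mu$ be the law of the limiting tree, where each mark is a revealed label or a blank. Take $t=1$. Then $P_c$ and $Q_c$ agree on trees with a blank root, so the defect is at most $2\rho$. For $b>\br$, the first bound in (\ref{W}) gives (\ref{cond}). \done

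{\em Arbitrary prior information} can correlate the branches of the tree, and then the recursion is no longer exact. To prove Theorem 2(b), we show that the teacher must pay for the defect. The use of the chain rule is similar to that in the pinning lemma \cite{montanari}.

Fix $q$ and $R$, and pass to a subsequence of $n$ that realizes the accuracy. Number the nodes of $G^+$ in uniformly random order. This makes the marked network exchangeable. It does not increase the budget, since the order is independent of the renumbered weights, labels and links. Let $G_j$ be the subnetwork on the first $j$ nodes. We may assume that the algorithm receives $G_n$.

Let $\xi_j$ consist of $x_j$ and the links from $j$ to earlier nodes. By the chain rule, $\sum_jI(a\,;\xi_j\,|\,w,\xi_{<j})\le nq^{-b}$. Put $\epsilon'=\min(\epsilon,\zeta)$. Some $j\in(n,(1+\epsilon')n]$ then satisfies
\begin{equation}
I(a\,;\xi_j\,|\,w,\xi_{<j})\le nq^{-b}/\lfloor\epsilon'n\rfloor .
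\label{chain}
\end{equation}
Let $B$ be the label of $j$ together with its weighted and marked ball of radius $R$ in $G_j$. Let $B'$ be the same object after we resample $\xi_j$ from its conditional law given $(w,\xi_{<j})$, keeping all marks unchanged. Let $\mu_n$ be the empirical law of the label and the ball over the nodes of $G_{j-1}$. By data processing, the relative entropy of $(\mu_n,B)$ with respect to $(\mu_n,B')$ is bounded by (\ref{chain}).

The unmarked balls converge in law and the alphabet is finite, so these pairs are tight. Along a further subsequence, $j/n\to t\in[1,1+\zeta]$ and both pairs converge in law. The limit $\mu$ of $\mu_n$ may be random. It is almost surely admissible, by the law of large numbers for the labels and weights.

Given $\mu$, the limit of $B$ has law $\mu$. Indeed, by exchangeability $B$ is a sample from the empirical law of $G_j$. This law differs from $\mu_n$ by $o(1)$ in probability, because removing $j$ changes only the balls of nodes within distance $R$ of it.

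Given $\mu$, the limit of $B'$ has law $\mathsf B_t\mu$. Its root has the same weight and mark as the root of $B$, and a fresh uniform label $c$. By (\ref{rate}), its neighbors form a Poisson process on $G_{j-1}$. The intensity of neighbors whose ball is $T$ tends to $tw\,\nu_c^*(T)$, and the total intensity tends to $tw$. The balls of different neighbors are disjoint and unlinked with probability tending to one.

Relative entropy is lower semicontinuous, so
\[
\E\,{\rm KL}(\mu\,\|\,\mathsf B_t\mu)\le q^{-b}/\epsilon'.
\]
Also $\sum_T\bar h(T)\le{\rm KL}(\mu\,\|\,\mathsf B_t\mu)$. By Markov's inequality, with probability at least $1-1/\ln q$ the defect of $\mu$ is at most
\[
\kappa=Wq^{-b}\ln q/\epsilon'=Wq^{-b+o(1)}.
\]
For $b>\bh$, the second bound in (\ref{W}) gives (\ref{cond}). So the label cannot be guessed from the ball in $G_j$ with non--vanishing probability, even if $\mu$ is disclosed. The ball of a node in $G_n$ is obtained from its ball in $G_j$ by a random deletion of nodes, which is independent of that ball and the label. It is therefore no more informative. This proves Theorem 2(b). \done

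{\em The unsupervised situation} appears when the clusters, of mean size $N=n/q$, are so small that $Nq^{-\bh}\ll1$. Theorem 2(a) then suggests that a single hub can start the cascade for its cluster, and the name of its label is irrelevant. The tree limit does not apply here, so we work on the finite graph. We impose a structural cutoff: each weight is replaced by $\min(w_i,\sqrt N)$, which keeps the means (\ref{rate}) bounded.

\stmt{Theorem 3.} {\it Assume (\ref{regime}), $3<\tau<\infty$ and the cutoff above. Let $q=\lfloor n^\chi\rfloor$, where
\begin{equation}
\frac1{1+\bh}<\chi<1 .
\label{chi}
\end{equation}
There is an algorithm that sees only the graph and the model parameters and, with probability tending to one, does the following in time polynomial in $n$. It outputs $q$ sets, one contained in each cluster, and each set has at least $N/C$ nodes.}

\medskip
{\it Proof.} By (\ref{chi}), we can fix a small $\delta>0$ with $N^{(\tau-3)/(\tau-1)}\le q^{\theta-13\delta}$ for large $n$. Define
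\[
D_j=N^{1/(\tau-1)}q^{-(j+1)\delta},\qquad V_0=D_0,\qquad V_j=ND_j^{2-\tau}\quad(j\ge1).
\]
Let $J$ be the first index with $D_J\le q^{2\delta}$. Then $J$ is bounded, $D_J>q^\delta$, and $J\ge2$ if $\delta$ is small. For $j<J$ we have $q^\delta\le V_j=o(N)$ and $1\le N/(V_jD_{j+1})\le q^{\theta-10\delta}$. Let $\ell_j$ be the largest integer with
\begin{equation}
V_jD_{j+1}\,d^{\ell_j}\le nq^{-\delta}.
\label{false}
\end{equation}
Thus $\ell_j\asymp\ln n$ and $d^{\ell_j}\le q^{1+\theta-11\delta}$. Since $d\lambda^{1+\theta}=1$, this gives $\lambda^{\ell_j}\ge q^{-1+5\delta}$. For $d'\in(1/\lambda,d)$ close enough to $d$, we obtain
\begin{equation}
V_j\,(d'\lambda)^{\ell_j-1}\ge Nq^{3\delta}/(CD_{j+1}).
\label{true}
\end{equation}
Let $k=\lceil4/(\chi\delta)\rceil$. Choose a constant $M$ such that $\PP(2t\le w\le Mt/2)\ge t^{1-\tau}/C$ for all $t\ge1$.

The algorithm starts once from each node $v$ with degree in $[D_0,MD_0]$, and sets $S_0=\{v\}$. In round $j=0,\ldots,J-1$ it examines the nodes of degree at most $MD_{j+1}$. It {\em accepts} such a node if the node is joined to $S_j$ by $k$ paths of length at most $\ell_j$ that share no links or interior nodes. The accepted nodes of degree at least $D_{j+1}$ form $S_{j+1}$. The output is the set accepted in the last round, and duplicate outputs are removed. The graph has $O(nq^2)$ paths of these lengths in expectation. So with probability tending to one, all $k$--tuples of them can be examined in polynomial time.

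By Bernstein's inequality, the following hold simultaneously with probability tending to one. Every cluster has total weight $(1+o(1))\bar wN$ and contains a starting node. Every degree lies within $w_i/10+\ln^2n$ of $w_i$. For every cluster and $1\le j<J$, let $S_j^-$ and $S_j^+$ be its nodes with weights in $[2D_j,MD_j/2]$ and $[D_j/2,2MD_j]$, respectively; both sets have total weight of order $V_j$. For $j=0$ put $S_0^\pm=\{v\}$, where $v$ ranges over nodes with weight in $[D_0/2,2MD_0]$.

The sets $S_j^\pm$ do not depend on the links. We show by induction that for $j\ge1$, the set $S_j$ consists exactly of the nodes of $v$'s cluster with degree in $[D_j,MD_j]$. In particular $S_j^-\subseteq S_j\subseteq S_j^+$.

First, no node $u$ from another cluster is accepted. An examined node has $w_u\le2MD_{j+1}$. Cut each path from $u$ at its first visit to $S_j^+$. Condition on $(x_u,w_u)$ and on the set $S_j^+$ with its label and weights, of total weight at most $CV_j$. The labels and weights of the other nodes are then independent across nodes, each conditioned on an event of probability at least $1-1/q$. Along a path of length $l$ between different clusters, the product of the label factors in (\ref{rate}) has unconditional mean $1-\lambda^l$. By (\ref{false}), the expected number of paths is therefore at most
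\[
\sum_{l\le\ell_j}(1-1/q)^{-l}\,\frac{Cw_uV_j}{\bar wn}\,d^{\,l-1}\le Cq^{-\delta}.
\]
For paths with no common links or interior nodes the expectations multiply. So $k$ such paths exist with probability at most $(Cq^{-\delta})^k\le n^{-3}$. A union bound covers all $u$, $j$ and $S_j^+$.

It remains to show that enough nodes of $v$'s own cluster are accepted. Condition on all weights and labels, and fix $d''\in(d',d)$. Choose a large constant $W_0$. In each cluster, split the nodes of weight at most $W_0$ into a reserve of at least $N/C$ nodes and a set $\Lambda$ with $\sum_{i\in\Lambda}w_i^2\ge d''\bar wN$. By Bernstein's inequality this is possible in all clusters, with probability tending to one.

Given $Y\subset\Lambda$ with $|Y|\le k\ell_j$, run a breadth--first search from $S_j^-$ inside $\Lambda\setminus Y$. Stop when the weight reached in $\Lambda$ exceeds $\eta N$, where $\eta>0$ is a small constant. A layer of weight $V$ reaches each new node $i$ independently, with probability at least $1-e^{-\lambda w_iV/(\bar wN)}$. For small $\eta$, the next layer thus has mean weight at least $\frac12(d'+d'')\lambda V$. Its weight is at least $d'\lambda V$, except with probability $e^{-V/C}\le e^{-q^\delta/C}$.

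There are only $n^{O(\ln n)}$ sets $Y$, so this growth holds for all of them at once. By (\ref{true}), the nodes reached within $\ell_j-1$ steps then have weight at least $\pi_jN$, where
\[
\pi_j=\min\bigl\{\eta,\ q^{3\delta}/(CD_{j+1})\bigr\}.
\]

Let $u$ be a node of the cluster outside $\Lambda\cup S_j^-$. Its links to $\Lambda$ have not been used in these searches. Their number is Poisson with mean at least $w_u/C$, and their endpoints are independent and weight--biased. Expose them one at a time, taking for $Y$ the interior nodes of the paths already found. Until $k$ paths are found, each link gives a new one with conditional probability at least $\pi_j/C$.

If $w_u\ge D_{j+1}/2$, then $w_u\pi_j\ge q^\delta/C$, and $k$ paths are found except with probability $e^{-q^\delta/C}$. A union bound completes the induction. In the last round $\pi_{J-1}=\eta$, because $D_J\le q^{2\delta}$. So the reserve nodes find $k$ paths independently, each with probability at least $1/C$. Their degrees are below $MD_J$, so at least $N/C$ of them are accepted, except with probability $e^{-N/C}$. Finally, all starting nodes of a cluster produce the same $S_1$, and hence the same output. \done

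\begin{table}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
~$\tau$~ & $\infty$ & $5$ & $4$ & $3.5$ & $3.2$\\
\hline\hline
~$\br$~ & $0.5$ & $0.75$ & $1$ & $1.5$ & $3$\\
\hline
~$\bh$~ & $0.5$ & $1$ & $1.5$ & $2.5$ & $5.5$\\
\hline
~$1/(1+\bh)$~ & $-$ & ~$1/2$~ & ~$2/5$~ & ~$2/7$~ & ~$2/13$~\\
\hline
\end{tabular}
\caption{The exponents for $\theta=1/2$, that is, $d\lambda^{3/2}=1$. The critical fractions of labels are $q^{-\br+o(1)}$ and $q^{-\bh+o(1)}$. Theorem 3 applies when $\chi$ exceeds the entry in the last row.}
\label{tab}
\end{table}

{\it Discussion.} Table \ref{tab} illustrates the results. The exponents have a simple origin. The evidence carried by a known label starts at a likelihood ratio $q$ and loses a factor $\lambda$ per link. Before it fades, it reaches about $q^\theta$ members of the same cluster. Without hubs, these regions must nearly cover the cluster, so $\rho\approx q^{-\theta}$.

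A hub can add up many faint signals and become as reliable as a known label. If the nodes of degree about $D$ are known, those of degree about $D^{\tau-2}q^{-\theta}$ become known. This process descends exactly when $D$ is below $q^{\theta/(\tau-3)}$, and nodes of that degree form a fraction $q^{-\bh}$. Random labels must touch as many links as these nodes do, which gives $q^{-\br}$. The same critical degree is the cutoff $W$ in the negative results.

The theorems can also be read as shifts of the threshold, as in \cite{avg}. Within (\ref{regime}), and with $\rho=q^{-b}$, the local threshold lies at $d\lambda^{1+b(\tau-3)/(\tau-2)}=1$ for random labels and at $d\lambda^{1+b(\tau-3)/(\tau-1)}=1$ for hubs. The lower bound on $\chi$ in (\ref{chi}) reads
\[
d\lambda^{\,1+\frac{(1-\chi)(\tau-3)}{\chi(\tau-1)}}>1 .
\]
It holds in a range below the KS threshold exactly when $\chi>(\tau-3)/(2\tau-4)$, and this bound tends to zero as $\tau\downarrow3$. As $\tau\to\infty$ the condition becomes $d\lambda^{1/\chi}>1$. Chin, Mossel, Sohn and Wein \cite{cmsw} identified this quantity for the Erd\H{o}s--R\'enyi case with $\chi>1/2$. Their algorithm counts non--backtracking walks and works when $d\lambda^{1/\chi}>C\ln^2d$.

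{\it In conclusion}, both expectations of \cite{avg} hold, at the level of exponents, for local detection of many clusters. On Erd\H{o}s--R\'enyi graphs, no teacher covered by Theorem 2 improves on random labels. On power--law graphs, labeling the hubs saves a factor $q^{\theta/(\tau-3)+o(1)}$, and no such teacher improves this power. Heavy tails also change the unsupervised problem: they allow the KS threshold to be crossed efficiently with far fewer than $\sqrt n$ clusters.

Several questions remain open. Theorem 2(b) uses the loss of a fraction $q^{-o(1)}$ of the nodes, and we have not proved it for a teacher who knows the algorithm's network exactly. Our negative results cover local algorithms of every fixed radius, but not all polynomial--time algorithms. In particular, we do not know whether the range (\ref{chi}) is the best possible.

\end{document}
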